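\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\ep}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Can Any Activation Function Prevent Exploding and\\ Vanishing Gradients?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradients in a random ReLU net are unstable when $\beta$, the sum of the reciprocals of the layer widths, is large. We prove that no choice of non-linearity removes this obstruction. Take a fully connected net whose weights are independent with finite Fisher information, and place an arbitrary map after each weight matrix. For every $r\geq 3$, the expected relative distance from its input-output Jacobian to the matrices of rank less than $r$ is at most $2e^{-cr\beta}$, where $c$ depends only on the weight distribution. The rate is optimal up to the value of $c$, and the statement fails for $r=2$. We also show that every $2\times2$ minor of the Jacobian has relative fluctuations exponential in $\beta$, as does every entry if the layers are normalized. The proofs rest on the Cram\'er--Rao inequality, applied to changes of the weights that the forward pass cannot detect.
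\end{abstract}

\section{Introduction}
Back-propagation multiplies one matrix per layer, and a long product tends to be very large in some directions and very small in others. This is the exploding and vanishing gradient problem (EVGP) \cite{Hoc91}. For fully connected ReLU nets with independent, correctly scaled weights, Hanin \cite{Han18} showed that it is governed by
\[
\beta=\sum_j\frac1{n_j},
\]
where the $n_j$ are the layer widths. Specifically, for an entry $Z$ of the input-output Jacobian, the ratio $\E[Z^4]/\E[Z^2]^2$ is exponential in $\beta$.

That proof uses a sign symmetry special to ReLU, so it leaves open whether a better non-linearity could escape the dependence on $\beta$. There are many candidates, such as self-normalizing activations \cite{KUMH17}, layer normalization \cite{BKH16}, and activations tuned to the size of the network \cite{LNR22}. A non-linear layer reacts to the realized weights, and this feedback can stabilize the activations. We ask whether it can also stabilize the gradients.

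We allow the layers between the weight matrices to be completely arbitrary. They may couple all the neurons in a layer, change with the depth, and be designed for the particular input. Our contributions are the following.
\begin{enumerate}
\item \textbf{For every choice of non-linearities, the singular values of the Jacobian decay exponentially at a rate at least proportional to $\beta$} (Theorem \ref{T:quenched}). Its stable rank is therefore $O(1+1/\beta)$. This holds at all finite depths and widths.

\item \textbf{A non-linearity can stabilize the gradient in at most one direction} (Theorem \ref{T:annealed}). Consequently, a sequence of widths admits some design with a stable Jacobian if and only if $\sum_j1/n_j<\infty$ (Corollary \ref{C:iff}). Normalized layers and self-normalizing activations do not stabilize even one direction (Theorems \ref{T:annealed} and \ref{T:self}).

\item \textbf{We identify $1/n_j$ as an inverse Fisher information} (Theorem \ref{T:CR}). This explains why the same sum appears for all non-linearities. It also gives a lower bound, with the optimal dependence on the dimension, for all the Lyapunov gaps of a noisy matrix product (Corollary \ref{C:gap}).
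\end{enumerate}

\subsection{Practical Implications}
The gradient of a loss with respect to an early layer is obtained by applying the transposed Jacobian of the later layers to the gradient at the output. If the later layers have large $\beta$, that Jacobian is close to a matrix of rank two. The early layer then receives essentially two numbers about the error, however many outputs there are. Since this statement is invariant under rescaling, tuning the weight variances or the learning rate does not help. The advice of \cite{Han18} to keep $\beta$ small thus applies whatever activation is used.

Our results also allow the weights to have arbitrary means. If a layer of width $n$ is a fixed matrix plus independent noise of relative size $\ep\leq1$, it contributes about $\ep^2/n$ to $\beta$. The fixed matrix may be the identity, an orthogonal matrix, or the result of training. This limits the noise that any well-conditioned deep net can tolerate.

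There are three main limitations. First, we study the Jacobian at one input and prove nothing about training dynamics. Second, we do not treat shared weights or layers that couple several examples, which excludes convolutions, attention and batch normalization. Third, the sharp dependence on the widths requires finite Fisher information. For uniform or truncated Gaussian weights we obtain only exponential decay in the depth at fixed width (Remark \ref{R:density}).

\section{Relation to Prior Work}
For ReLU nets, Hanin and Nica \cite{HN20} refined \cite{Han18} to a log-normal limit law. Kogler, Schwarz and Kittle \cite{KSK26} prove limit theorems for leaky ReLU nets of fixed width. For other coordinatewise activations with Gaussian weights, \cite{RYH22, Han22} expand in the inverse width and find corrections proportional to depth over width. Pennington, Schoenholz and Ganguli \cite{PSG17, PSG18} compute Jacobian spectra at infinite width and conclude that Gaussian weights do not give dynamical isometry. These works describe particular networks in far more detail than we do. We give only lower bounds on instability, but they hold at finite size and uniformly over the non-linearity.

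The separation of singular values in random products goes back to Furstenberg \cite{Fur63}. For random non-linear maps, Ledrappier \cite{Led86} and Baxendale \cite{Bax89} related it to relative entropy. Bedrossian, Blumenthal and Punshon-Smith \cite{BBP22} bound Lyapunov exponents of stochastic differential equations by the Fisher information of a stationary density, whereas ours is the Fisher information of the weights. Corollary \ref{C:gap} is closest to \cite{AFGQ23} and especially \cite{BDQ25}, where quantitative gaps are proved for noisy non-stationary linear products in a fixed dimension. To recover $\beta$ we need the correct dependence on the dimension, and we must let each factor react to the noise.

Our proofs adapt three known ideas. Bounding a random product through a unitary representation is the approach of Furstenberg and of Virtser \cite{Vir79}; see \cite{Gol22} for non-stationary products. The reduction to a scalar inequality in Lemma \ref{L:contract} is a form of Herz's majorization principle \cite{Her70}. Bounding fluctuations from below by perturbing the underlying variables is the principle behind the Cram\'er--Rao inequality and behind \cite{Cha19}.

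\section{Defining the EVGP for Arbitrary Non-Linearities}
An arbitrary layer can multiply the Jacobian $J$ by any constant. We therefore use only criteria that are unchanged by rescaling. As in \cite{Han18}, one concerns variation between initializations and the other variation within a single initialization.

\subsection{Annealed Exploding and Vanishing Gradients}\label{S:annealed}
Fix input directions $u,u'$. A \emph{one-direction gradient} is a seminorm of $Ju$, such as $|Ju|$ or the absolute value of an entry of $J$. A \emph{two-direction gradient} is a seminorm of $Ju\wedge Ju'$, such as the area spanned by $Ju,Ju'$ or the absolute value of a $2\times2$ minor. We regard such a quantity $Z$ as unstable if $\E[Z^4]/\E[Z^2]^2$ is large. Since moments may be driven by rare events, we also bound the probability that $Z$ lies in any prescribed range $[\lambda,K\lambda]$.

\subsection{Quenched Exploding and Vanishing Gradients}
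Let $s_1\geq s_2\geq\cdots$ be the singular values of $J$, and put
\[
\tau_r=\Big(\sum_{i\geq r}s_i^2\Big)^{1/2}=\min_{\operatorname{rank}L<r}\|J-L\|_F .
\]
If $\tau_r/\tau_1$ is small, then in this realization of the weights all but $r-1$ singular directions are negligible. Any rescaling that makes them visible makes the leading ones explode. We set $\tau_r/\tau_1=0$ when $J=0$.

\subsection{The Direction a Layer Can See}
A non-linearity learns about the weight matrix $W$ only through $Wx$, where $x$ is the incoming activation. If we stretch $W$ along a direction orthogonal to $x$, the whole forward pass is unchanged, so no later layer can compensate. For a matrix with $n$ independent rows, a stretch of relative size $n^{-1/2}$ is also statistically hard to detect. Random stretches of this size must therefore already be present, and their variances add up to $\beta$. The direction of $x$ is exempt from this argument, which is why the results below lose exactly one dimension.

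\section{Notation and Main Results}
\subsection{Definition of Random Networks}
Call a probability density $p$ on $\R$ \emph{regular} if it has mean $0$ and variance $1$, the function $\sqrt p$ is locally absolutely continuous, and $(1+|t|)(\sqrt p)'(t)$ is square integrable. For $\xi\sim p$, set
\[
\varrho=-p'/p,\qquad \kappa=\max\Big\{1+\E\big[\varrho(\xi)^2\big],\ \E\big[(\xi\varrho(\xi)-1)^2\big]\Big\}.
\]
Integration by parts gives $\E[\varrho(\xi)]=0$ and $\E[\xi\varrho(\xi)]=1$, so $\kappa\geq2$. The Gaussian has $\kappa=2$ and the Laplace law has $\kappa=3$. Any law of finite variance becomes regular after convolution with a Gaussian and standardization.

\begin{definition}[Random Nets]\label{D:net}
Fix a regular density $p$, an input $x_0\in\R^{n_0}$, and $m_0=n_0$. For $j=1,\dots,d$, fix
\begin{itemize}
\item[(i)] a matrix $M_j\in\R^{n_j\times m_{j-1}}$ and a scale $\sigma_j>0$;
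\item[(ii)] Borel maps $\phi_j:\R^{n_j}\to\R^{m_j}$ and $D_j:\R^{n_j}\to\R^{m_j\times n_j}$.
\end{itemize}
Let $W_j=M_j+\sigma_j\Xi_j$, where the entries of all the $\Xi_j$ are independent with density $p$. Define
\[
z_j=W_jx_{j-1},\qquad x_j=\phi_j(z_j),\qquad J=D_d(z_d)W_d\cdots D_1(z_1)W_1,
\]
and, with $\|\cdot\|$ the operator norm,
\[
N_j=\Big(\sqrt{n_j}+\frac{\|M_j\|}{\sigma_j}\Big)^2,\qquad \beta=\sum_{j=1}^d\frac1{N_j}.
\]
The net is \emph{normalized} if $D_j(z)^T\phi_j(z)=0$ for all $z$ and all $j<d$.
\end{definition}

For centered weights $N_j=n_j$. When $D_j$ is the derivative of $\phi_j$, the matrix $J$ is the input-output Jacobian. In that case the net is normalized if each $|\phi_j|$ is constant, as it is for a layer ending in layer normalization. We do not require $D_j$ to be the derivative, so surrogate gradients are covered as well. Biases and dropout masks that are independent of the weights can be included in Theorems \ref{T:annealed} and \ref{T:quenched} by conditioning on them and absorbing them into $\phi_j$.

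\subsection{Results}
Let $Z$ be a gradient as in \S\ref{S:annealed}. For a two-direction gradient, put $\gamma_j=1$. For a one-direction gradient, let $t_0=u$ and $t_j=D_j(z_j)W_jt_{j-1}$, and put
\[
\gamma_j=\sin^2\angle(t_{j-1},x_{j-1}),
\]
with $\gamma_j=1$ if either vector vanishes. In both cases write $\beta_Z=\sum_j\gamma_j/N_j$.

\begin{theorem}\label{T:annealed}
Consider any net as in Definition \ref{D:net}. If $\gamma_j\geq g_j$ almost surely for constants $g_j\geq0$, then for every $q>0$,
\begin{equation}\label{E:moments}
\E[Z^{2q}]\ \geq\ \E[Z^q]^2\prod_{j=1}^d\Big(1+\frac{q^2g_j}{\kappa N_j}\Big).
\end{equation}
Without any assumption on the $\gamma_j$, for all $B\geq2$, $\lambda>0$ and $K>1$,
\begin{equation}\label{E:anti}
\P\big(\lambda\leq Z\leq K\lambda,\ \beta_Z\geq B\big)\ \leq\ \sqrt{\frac{\kappa}{2B}}\,\log K .
\end{equation}
\end{theorem}

For two directions we always have $\beta_Z=\beta$. With centered Gaussian weights, \eqref{E:moments} then reads
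\[
\E[Z^4]\ \geq\ \E[Z^2]^2\prod_{j=1}^d\Big(1+\frac2{n_j}\Big).
\]
In a normalized net $\gamma_j=1$ for $j\geq2$, so the same bound holds for every entry of $J$ with the first factor omitted. The constant in \eqref{E:moments} is exact: equality holds for $q=2$ and $Z=|Ju|$ in a centered linear Gaussian net with $x_0=0$.

\begin{remark}
Random biases also keep $\gamma_j$ away from zero. A bias vector with independent entries $\sigma_b\xi$ amounts to appending the constant coordinate $\sigma_b/\sigma_j$ to $x_{j-1}$. This gives $\gamma_j\geq\sigma_b^2/(\sigma_b^2+\sigma_j^2|x_{j-1}|^2)$. For an activation bounded by $1$ and $\sigma_j^2=\sigma_w^2/n_{j-1}$, we may thus take $g_j=\sigma_b^2/(\sigma_b^2+\sigma_w^2)$ for $j\geq2$.
\end{remark}

Our main result concerns the quenched EVGP and has no hypothesis on the layers.

\begin{theorem}\label{T:quenched}
For every net as in Definition \ref{D:net} and every integer $r\geq3$,
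\begin{equation}\label{E:main}
\E\Big[\frac{\tau_r}{\tau_1}\Big]\ \leq\ 2\exp\Big(-\frac{r\beta}{80\kappa}\Big).
\end{equation}
If the net is normalized, this also holds for $r=2$.
\end{theorem}

By Markov's inequality, $\|J\|_F^2\leq2r\|J\|^2$ with probability at least $1-3e^{-r\beta/80\kappa}$. The exponent in \eqref{E:main} has the right order. Indeed, for a linear Gaussian net of width $n$, the first and $r$th Lyapunov exponents differ by $\Theta(r/n)$ when $2\leq r\leq n/2$ \cite{New86}. Up to a constant in the exponent, no net is better conditioned than the linear one.

\begin{remark}\label{R:sharp}
The exceptions in these theorems are necessary. Appendix \ref{S:examples} gives a Gaussian net in which an entry of $J$ equals $1$ at every depth, a Gaussian net for which \eqref{E:main} fails at $r=2$, and a net with $\pm1$ weights for which $J=I$ with high probability although $\beta$ is large.
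\end{remark}

\begin{remark}\label{R:density}
Suppose instead that the $W_j$ are i.i.d.\ with an arbitrary density on $\R^{n\times n}$. Then $\E[\tau_3/\tau_1]\leq2e^{-cd}$, where $c>0$ depends on that density but not on the layers. This is proved at the end of Appendix \ref{S:quenched-pf}.
\end{remark}

Self-normalizing nets \cite{KUMH17} are initialized with neither biases nor normalization layers. They nevertheless cannot stabilize the activations and a single gradient at the same time.

\begin{theorem}\label{T:self}
Let $\phi:\R\to\R$ be Lipschitz, and neither constant nor of the form $a\max(t,0)+b\min(t,0)$. Consider a net with all widths equal to $n\geq2$ and centered Gaussian weights, in which $\phi_j$ applies $\phi$ coordinatewise and $D_j$ is its derivative. For each $K>1$ there is $C=C(\phi,K)$ such that, for every one-direction gradient $Z$ and every $\lambda>0$,
\[
\P\Big(\lambda\leq Z\leq K\lambda,\ \text{ and }\ K^{-1}\leq\sigma_j^2|x_{j-1}|^2\leq K\text{ for at least half of the }j\Big)\ \leq\ \frac{C}{\sqrt\beta}.
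\]
\end{theorem}

The excluded piecewise linear activations are not self-normalizing, since for them $\log|x_j|$ has independent increments until $x_j$ vanishes.

We record two further consequences. Take $n_0=2$ and widths $n_1,n_2,\ldots\geq2$. Call these widths \emph{stabilizable} if there are centered nets as in Definition \ref{D:net}, one for each depth $d$ and all with the same density $p$, for which $\log s_1$ and $\log s_2$ are tight as $d\to\infty$.

\begin{corollary}\label{C:iff}
A sequence of widths is stabilizable if and only if $\sum_j1/n_j<\infty$.
\end{corollary}

\begin{corollary}\label{C:gap}
Let $M_1,M_2,\ldots$ be any $n\times n$ matrices of norm at most $1$, let $0<\ep\leq1$, and let $W_j=M_j+\ep n^{-1/2}\Xi_j$. Almost surely, for all $1\leq i<n$,
\[
\liminf_{d\to\infty}\frac1d\log\frac{s_i(W_d\cdots W_1)}{s_{i+1}(W_d\cdots W_1)}\ \geq\ \frac{\ep^2}{20\kappa n}.
\]
\end{corollary}

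All of these results come from the following inequality for a single layer. It requires no smoothness of $Q$, which is what allows the rest of the net to be arbitrary.

\begin{theorem}\label{T:CR}
Let $W=M+\sigma\Xi$ be an $n\times m$ matrix as in Definition \ref{D:net}, and let $N=(\sqrt n+\|M\|/\sigma)^2$. Let $a,b\in\R^m$ satisfy $|a|=\ip ab=1$, and put
\[
T_\theta=I+(e^\theta-1)ab^T .
\]
Suppose $Q:\R^{n\times m}\to\mathbb C$ is Borel, $\E|Q(W)|^2<\infty$, and for some $c\in\mathbb C$ we have $Q(wT_\theta)=e^{c\theta}Q(w)$ for all $w$ and all real $\theta$. Then
\[
\E|Q(W)|^2\ \geq\ \Big(1+\frac{|c|^2}{\kappa N|b|^2}\Big)\,|\E Q(W)|^2 .
\]
\end{theorem}

For $Q$ with values in $[0,\infty]$ and real $c$, the conclusion holds without the moment assumption, since it is trivial when the left side is infinite. We prove Theorem \ref{T:CR} in Appendix \ref{S:CR-pf} and deduce the other results in Appendices \ref{S:annealed-pf}--\ref{S:self-pf}.

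\appendix

\section{Proof of Theorem \ref{T:CR}}\label{S:CR-pf}
Since $ab^T$ is idempotent, the $T_\theta$ form a one-parameter group, with $\det T_\theta=e^\theta$. Hence
\[
U_\theta F(w)=e^{-n\theta/2}F(wT_{-\theta})
\]
is a unitary group on $L^2(\R^{n\times m})$. Let $\Psi$ be the square root of the density of $W$. Then $(U_\theta\Psi)^2$ is the density of $WT_\theta$.

For smooth compactly supported $F$, differentiating in $\theta$ gives
\[
\|U_\theta F-F\|_2\leq|\theta|\,\|GF\|_2,\qquad GF(w)=-\ip{wab^T}{\nabla F(w)}-\tfrac n2F(w).
\]
Regularity of $p$ implies that $(1+|w|)\nabla\Psi\in L^2$, so this inequality extends to $F=\Psi$ by cutting off and mollifying. Writing $\xi_{il}$ for the entries of $\Xi$, we have $G\Psi=\frac12\ell\,\Psi$, where
\[
\ell=\sum_{i=1}^n\Big(\frac{(Wa)_i}{\sigma}\sum_{l=1}^mb_l\varrho(\xi_{il})-1\Big).
\]

We now bound $\E[\ell^2]$. Let $F_1=\E[\varrho(\xi)^2]$ and $F_2=\E[(\xi\varrho(\xi)-1)^2]$. The part of $\ell$ involving $M$ has second moment $F_1|b|^2|Ma|^2/\sigma^2$. The rest is a sum of $n$ independent copies of the centered variable
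\[
Y=\sum_la_lb_l\big(\xi_l\varrho(\xi_l)-1\big)+\sum_{l\neq l'}a_lb_{l'}\,\xi_l\varrho(\xi_{l'}).
\]
The only distinct terms here that are correlated are those indexed by $(l,l')$ and $(l',l)$. Put $S=\sum_la_l^2b_l^2$. Since $S\leq|b|^2$ and $1\leq|b|^2$,
\[
\E[Y^2]=F_2S+F_1(|b|^2-S)+(1-S)\leq F_2S+(F_1+1)(|b|^2-S)\leq\kappa|b|^2 .
\]
The triangle inequality in $L^2$ gives $\E[\ell^2]\leq\kappa N|b|^2$. Thus
\begin{equation}\label{E:hell}
\|U_\theta\Psi-\Psi\|_2\leq\tfrac12|\theta|\,|b|\sqrt{\kappa N}.
\end{equation}

Let $\mu=\E Q(W)$ and $v^2=\E|Q(W)-\mu|^2$. The hypothesis on $Q$ gives
\[
(e^{c\theta}-1)\mu=\int(Q-\mu)(U_\theta\Psi-\Psi)(U_\theta\Psi+\Psi),
\]
and also $\|(Q-\mu)U_\theta\Psi\|_2\leq|e^{c\theta}|v+|e^{c\theta}-1||\mu|$. By Cauchy--Schwarz,
\begin{equation}\label{E:finite}
|e^{c\theta}-1||\mu|\leq\|U_\theta\Psi-\Psi\|_2\Big((1+|e^{c\theta}|)v+|e^{c\theta}-1||\mu|\Big).
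\end{equation}
Insert \eqref{E:hell}, divide by $|\theta|$, and let $\theta\to0$. This yields $|c||\mu|\leq|b|\sqrt{\kappa N}\,v$, which is the claim. \hfill$\square$

\section{Proof of Theorem \ref{T:annealed} and Corollary \ref{C:iff}}\label{S:annealed-pf}
We treat two random variables at once. For \eqref{E:moments} we may assume $\E[Z^{2q}]<\infty$, and we take $Q=Z^q$ and $c=q$. For \eqref{E:anti} we take $c=is$ with $s\in\R$, and
\[
Q=e^{is\log Z}\,\mathbf 1\{Z>0,\ \beta_Z\geq B\}.
\]
Let $\mathcal F_j=\sigma(W_1,\dots,W_j)$ and $Q_j=\E[Q\mid\mathcal F_j]$. Note that $\gamma_j$ is $\mathcal F_{j-1}$-measurable. We claim that
\begin{equation}\label{E:submart}
\E\big[|Q_j|^2\mid\mathcal F_{j-1}\big]\geq\Big(1+\frac{|c|^2\gamma_j}{\kappa N_j}\Big)|Q_{j-1}|^2 .
\end{equation}
Fix $W_1,\dots,W_{j-1}$, and write $x=x_{j-1}$ and $t=t_{j-1}$.

Suppose first that $Z$ is a one-direction gradient. If $t=0$, both sides of \eqref{E:submart} vanish. If $\gamma_j=0$, it is Jensen's inequality. Otherwise let $a=t/|t|$, let $a^\perp$ be its component orthogonal to $x$, and let $b=a^\perp/|a^\perp|^2$. Then
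\[
\ip ab=1,\qquad |b|^2=1/\gamma_j,\qquad T_\theta x=x,\qquad T_\theta t=e^\theta t .
\]
Replace $W_j$ by $W_jT_\theta$ and keep the other weights. Every $z_i$ and $x_i$ is unchanged, and $t_i$ is multiplied by $e^\theta$ for $i\geq j$. Hence every $\gamma_i$ is unchanged and $Q$ is multiplied by $e^{c\theta}$. Integrating over the later weights shows that $Q_j$, as a function of $W_j$, has the same property. (We set it to zero where the integral is undefined, which is an invariant set.) Theorem \ref{T:CR} now gives \eqref{E:submart}.

For a two-direction gradient, let $t,t'$ be the images of $u,u'$ at layer $j-1$. We may assume $t\wedge t'\neq0$. The plane they span contains a unit vector $a$ orthogonal to $x$, and we take $b=a$. Then $T_\theta x=x$ and $T_\theta t\wedge T_\theta t'=e^\theta\,t\wedge t'$, so the same argument applies.

By \eqref{E:submart}, the process $|Q_j|^2\prod_{i\leq j}\big(1+|c|^2\gamma_i/(\kappa N_i)\big)^{-1}$ is a submartingale. Therefore
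\begin{equation}\label{E:master}
|\E Q|^2\leq\E\bigg[|Q|^2\prod_{j=1}^d\Big(1+\frac{|c|^2\gamma_j}{\kappa N_j}\Big)^{-1}\bigg],
\end{equation}
which implies \eqref{E:moments}.

For \eqref{E:anti}, let $\nu$ be the law of $\log Z$ restricted to the event $\{Z>0,\ \beta_Z\geq B\}$. We have $1+yh\geq(1+y)^h$ for $y\geq0$ and $0\leq h\leq1$. Using this in \eqref{E:master} with $h=\gamma_j/N_j$, and then using $B\geq2$, we find
\[
|\widehat\nu(s)|\leq\Big(1+\frac{s^2}\kappa\Big)^{-B/2}\leq\Big(1+\frac{Bs^2}{2\kappa}\Big)^{-1}.
\]
By Fourier inversion, $\nu$ has a density bounded by $\sqrt{\kappa/(2B)}$. This proves \eqref{E:anti}. \hfill$\square$

\begin{proof}[Proof of Corollary \ref{C:iff}]
The product $s_1s_2=|Je_1\wedge Je_2|$ is a two-direction gradient. If $\sum_j1/n_j=\infty$, then \eqref{E:anti} shows that its logarithm is not tight. If the sum is finite, take the linear Gaussian net with $\sigma_j^2=1/n_j$. Then $\E\|J\|_F^2=2$, and $(s_1s_2)^2$ is distributed as $\prod_j\chi^2_{n_j}\chi^2_{n_j-1}/n_j^2$ with independent factors. The logarithm of the $j$th factor has mean and variance $O(1/n_j)$. So $\log(s_1s_2)$ is tight and $s_1$ is bounded in probability. Since $s_2\leq s_1$, both logarithms are tight.
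\end{proof}

\section{Proof of Theorem \ref{T:quenched} and Corollary \ref{C:gap}}\label{S:quenched-pf}
We first compare lengths with volumes on a $k$-dimensional quotient of subspaces. We then chain these comparisons along a random basis.

Fix $k\geq2$. A \emph{state} is a triple $\omega=(x,A,B)$ consisting of a vector and two subspaces $A\subset B$ of the same Euclidean space, with $\dim B-\dim A=k$. Put $V_\omega=B\cap A^\perp$. A linear map $L$ that is injective on $B$ induces an isomorphism
\[
\bar L:B\cap A^\perp\longrightarrow LB\cap(LA)^\perp,
\]
obtained by applying $L$ and projecting orthogonally to $(LA)^\perp$. This is the induced map $B/A\to LB/LA$, so the construction respects composition. For $0\neq v\in V_\omega$ define
\[
\mathcal K(L;A,B,v)=|\det\bar L|^{1/2}\,|\bar Lv|^{-k/2},
\]
and set $\mathcal K=0$ if $L$ is not injective on $B$.

\begin{lemma}\label{L:contract}
Let $(x_0,A,B)$ be a state in $\R^{n_0}$. Let $v$ be uniform on the unit sphere of $B\cap A^\perp$ and independent of the weights. Then
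\[
\E\,\mathcal K(J;A,B,v)\leq\Theta_k:=\prod_{j=1}^d\Big(1+\frac{(k-2)^2}{4\kappa N_j}\Big)^{-1/2}.
\]
For a normalized net, $k-2$ may be replaced by $k-1$ in the factors with $j\geq2$. For a linear net with $x_0=0$, it may be so replaced in all the factors.
\end{lemma}

\begin{proof}
Let $V$ be a $k$-dimensional Euclidean space. For an even function $f:V\setminus\{0\}\to[0,\infty]$ that is homogeneous of degree $-k/2$, let $\|f\|^2$ be the average of $f^2$ over the unit sphere. We use two changes of variables. First, for a linear isomorphism $T$ between such spaces,
\begin{equation}\label{E:unitary}
\big\||\det T|^{1/2}f\circ T\big\|=\|f\|,
\end{equation}
because the map $v\mapsto Tv/|Tv|$ between the spheres has Jacobian $|\det T||Tv|^{-k}$. Second, let $V_0\subset V$ be a hyperplane with unit normal $v_0$ and unit sphere $S(V_0)$. Central projection from $v_0+V_0$ to a hemisphere has Jacobian $|v|^{-k}$. So for a constant $c_k$,
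\begin{equation}\label{E:chart}
\|f\|^2=c_k\int_{S(V_0)}[f]_a^2\,da,\qquad\text{where}\quad [f]_a^2=\int_0^\infty f(v_0+\rho a)^2\rho^{k-2}\,d\rho .
\end{equation}

Let $J_{>j}(x)$ be the matrix $J$ of the net formed by layers $j+1,\dots,d$ with input $x$, so that $J_{>d}=I$. For a state $\omega=(x,A,B)$ in $\R^{m_j}$, put
\[
h_j(\omega,v)=\E\,\mathcal K(J_{>j}(x);A,B,v),\qquad H_j=\sup_\omega\|h_j(\omega,\cdot)\| .
\]
Then $H_d=1$, and the expectation in the lemma is at most $H_0$. It suffices to show that
\begin{equation}\label{E:step}
H_{j-1}^2\leq\Big(1+\frac{(k-2)^2}{4\kappa N_j}\Big)^{-1}H_j^2 .
\end{equation}

Fix a state $\omega=(x,A,B)$ in $\R^{m_{j-1}}$. For a matrix $w$, let $L=D_j(wx)w$ and define
\[
\Phi_w(v)=|\det\bar L|^{1/2}\,h_j\big((\phi_j(wx),LA,LB),\bar Lv\big),\qquad v\in V_\omega,
\]
with $\Phi_w=0$ if $L$ is not injective on $B$. Independence of the layers and \eqref{E:unitary} give
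\[
h_{j-1}(\omega,v)=\E\,\Phi_{W_j}(v),\qquad \|\Phi_w\|\leq H_j .
\]
Choose a hyperplane $V_0\subset V_\omega$ orthogonal to $x$. For $a\in S(V_0)$, let $T_\theta=I+(e^\theta-1)aa^T$. This map fixes $x$, $v_0$ and every vector of $A$. It preserves $B$ and $V_\omega$, and has determinant $e^\theta$ on $V_\omega$. Replacing $w$ by $wT_\theta$ therefore leaves the new state $(\phi_j(wx),LA,LB)$ unchanged and replaces $\bar L$ by $\bar LT_\theta$. It follows that
\begin{equation}\label{E:equiv}
\Phi_{wT_\theta}(v)=e^{\theta/2}\Phi_w(T_\theta v).
\end{equation}
Since $T_\theta(v_0+\rho a)=v_0+e^\theta\rho a$, rescaling $\rho$ gives
\[
[\Phi_{wT_\theta}]_a=e^{-(k-2)\theta/2}\,[\Phi_w]_a .
\]
By Minkowski's inequality and Theorem \ref{T:CR} with $b=a$,
\[
[h_{j-1}(\omega,\cdot)]_a^2\leq\big(\E\,[\Phi_{W_j}]_a\big)^2\leq\Big(1+\frac{(k-2)^2}{4\kappa N_j}\Big)^{-1}\E\big([\Phi_{W_j}]_a^2\big).
\]
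Integrating over $a$ and using \eqref{E:chart} proves \eqref{E:step}.

If $B$ is orthogonal to $x$, then \eqref{E:equiv} holds for every unit vector $a\in V_\omega$. Taking $v=a$ gives $\Phi_{wT_\theta}(a)=e^{-(k-1)\theta/2}\Phi_w(a)$. We apply Theorem \ref{T:CR} to $Q(w)=\Phi_w(a)$ and average over $a$, which gives the same step with $k-1$ in place of $k-2$. In a normalized net, every state produced by a layer $j<d$ has $B\perp x$, so for $1\leq j<d$ we may restrict the supremum defining $H_j$ to such states. In a linear net with $x_0=0$, we may restrict it to $x=0$ for all $j$.
\end{proof}

Now let $u_1,\dots,u_{n_0}$ be a uniformly random orthonormal basis, independent of the weights, and write $\E_u$ for the average over it. Put
\[
A_i=\operatorname{span}(u_1,\dots,u_i),\qquad R_i=\operatorname{dist}(Ju_i,JA_{i-1}),\qquad f_i=\E_u\log R_i .
\]

\begin{lemma}\label{L:basis}
If $i\leq\operatorname{rank}J$, then
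\[
\log\frac{\tau_i}{2\sqrt{n_0-i+1}}\leq f_i\leq\log\frac{\tau_1}{\sqrt{n_0-i+1}} .
\]
In particular, $f_{i'}-f_i\geq\log\big(\tau_r/(2\tau_1)\big)$ whenever $i<i'\leq r\leq\operatorname{rank}J$.
\end{lemma}

\begin{proof}
Condition on $A_{i-1}$ and let $P$ be the projection onto $(JA_{i-1})^\perp$. Then $R_i=|PJu_i|$, where $u_i$ is uniform on the unit sphere of $A_{i-1}^\perp$. The map $PJ$ vanishes on $A_{i-1}$ and differs from $J$ by a matrix of rank less than $i$, so $\tau_i\leq\|PJ\|_F\leq\tau_1$. The upper bound follows from Jensen's inequality.

For the lower bound, write $u_i=g/|g|$ with $g$ standard Gaussian on $A_{i-1}^\perp$. In a basis of singular vectors, $|PJg|^2/\|PJ\|_F^2$ is a convex combination of the $g_l^2$. By concavity of the logarithm,
\[
\E\log|PJg|\geq\log\|PJ\|_F+\E\log|g_1| .
\]
It remains to note that $\E\log|g_1|=-0.635\ldots>-\log2$ and $\E\log|g|\leq\log\sqrt{n_0-i+1}$.
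\end{proof}

We turn to Theorem \ref{T:quenched}. Let $r\geq3$. We may assume $r\leq\min_jn_j$, since otherwise $\tau_r=0$. Set
\[
k=\max\{3,\lceil\sqrt r\,\rceil\},\qquad s=r-k+1\geq1,
\]
and for $1\leq i\leq s$ let $\mathcal K_i=\mathcal K(J;A_{i-1},A_{i+k-1},u_i)$. Given $A_{i-1}$ and $A_{i+k-1}$, the vector $u_i$ is uniform on the unit sphere of $A_{i+k-1}\cap A_{i-1}^\perp$. Hence $\E\mathcal K_i\leq\Theta_k$ by Lemma \ref{L:contract}.

Fix $J$ of rank at least $r$. It is almost surely injective on $A_r$, and then
\[
\mathcal K_i=\prod_{l=1}^{k-1}\Big(\frac{R_{i+l}}{R_i}\Big)^{1/2}.
\]
Jensen's inequality gives
\[
\frac1s\sum_{i=1}^s\E_u\mathcal K_i\geq\exp\bigg(\frac1{2s}\sum_{l=1}^{k-1}\sum_{i=1}^s(f_{i+l}-f_i)\bigg).
\]
For $l<s$, the inner sum telescopes to $\sum_{i=1}^l(f_{s+i}-f_i)$. So for every $l$ it is a sum of $\min(l,s)$ differences to which Lemma \ref{L:basis} applies. Each is at least the negative number $\log(\tau_r/(2\tau_1))$. Since $k+s>r$, we have
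\[
\frac1{2s}\sum_{l=1}^{k-1}\min(l,s)\leq\frac{k\min(k,s)}{2s}=\frac{k^2}{2\max(k,s)}\leq\frac{k^2}r .
\]
Thus
\[
\frac1s\sum_{i=1}^s\E_u\mathcal K_i\geq\Big(\frac{\tau_r}{2\tau_1}\Big)^{k^2/r}.
\]
This is also true when $J$ has rank less than $r$. Average over the weights and use $k^2\geq r$ to obtain
\begin{equation}\label{E:almost}
\E\Big[\frac{\tau_r}{\tau_1}\Big]\leq2\,\Theta_k^{\,r/k^2}.
\end{equation}
We have $(k-2)^2\leq r\leq N_j$ and $\kappa\geq2$, so $y_j=(k-2)^2/(4\kappa N_j)\leq1/8$. Therefore $\log(1+y_j)\geq\frac{15}{16}y_j$. Since also $(k-2)^2\geq k^2/9$,
\[
-\frac r{k^2}\log\Theta_k\geq\frac12\cdot\frac{15}{16}\cdot\frac{r\beta}{36\kappa}\geq\frac{r\beta}{80\kappa}.
\]
This proves \eqref{E:main}.

For a normalized net and $r=2$, take $k=2$, so that $\mathcal K_1=(R_2/R_1)^{1/2}$. The improved form of Lemma \ref{L:contract}, together with Lemma \ref{L:basis} and Jensen's inequality, gives
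\[
\E\Big[\frac{\tau_2}{\tau_1}\Big]\leq\E\Big[\Big(\frac{\tau_2}{\tau_1}\Big)^{1/2}\Big]\leq\sqrt2\prod_{j=2}^d\Big(1+\frac1{4\kappa N_j}\Big)^{-1/2}\leq\frac32\exp\Big(-\frac\beta{9\kappa}\Big).
\]
This is stronger than \eqref{E:main}, and the proof of Theorem \ref{T:quenched} is complete. \hfill$\square$

\begin{proof}[Proof of Corollary \ref{C:gap}]
The product is the Jacobian of a linear net at $x_0=0$. It is almost surely invertible, and $N_j\leq4n/\ep^2$. Lemma \ref{L:basis} gives $f_l\geq\log s_l-\log(2\sqrt n)$ for every $l$. Combining this with $R_1\cdots R_i\leq s_1\cdots s_i$ gives $f_i\leq\log s_i+(i-1)\log(2\sqrt n)$. By Jensen's inequality and the last assertion of Lemma \ref{L:contract} with $k=2$,
\[
\E\Big[\Big(\frac{s_{i+1}}{s_i}\Big)^{1/2}\Big]\leq C_n\,\E\Big[\Big(\frac{R_{i+1}}{R_i}\Big)^{1/2}\Big]\leq C_n\Big(1+\frac{\ep^2}{16\kappa n}\Big)^{-d/2}.
\]
By Markov's inequality and the Borel--Cantelli lemma, the lower limit in the corollary is at least $\log(1+\ep^2/(16\kappa n))\geq\ep^2/(20\kappa n)$.
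\end{proof}

\begin{proof}[Proof of Remark \ref{R:density}]
The action of $GL_n(\R)$ on $L^2(\R^{n\times n})$ is strongly continuous. So there is $\theta_0>0$, depending only on the density, such that $\|U_{\theta_0}\Psi-\Psi\|_2\leq1/2$ for all unit vectors $a=b$. For real $c$, inequality \eqref{E:finite} then gives $v\geq\tanh(|c|\theta_0/2)|\mu|$. Using this in place of Theorem \ref{T:CR}, Lemma \ref{L:contract} holds with $\Theta_3=(1+\tanh^2(\theta_0/4))^{-d/2}$. The claim follows from \eqref{E:almost} with $r=k=3$.
\end{proof}

\section{Proof of Theorem \ref{T:self}}\label{S:self-pf}
We show that the tangent vector cannot stay parallel to the activation, and then apply \eqref{E:anti}. All constants in this section depend only on $\phi$ and $K$.

The functions $\phi(t)$ and $t\phi'(t)$ are linearly independent modulo null sets. Otherwise $\phi$ would equal $c_\pm|t|^\alpha$ on the two half-lines, and the Lipschitz condition would force one of the excluded cases.

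Let $z,z'$ be independent $N(0,qI_n)$ vectors with $K^{-1}\leq q\leq K$, and apply functions and products coordinatewise. There is $\delta>0$ such that, with probability at least $\delta$,
\begin{equation}\label{E:good}
|z'|\leq\sqrt n/\delta,\quad\text{and both singular values of }n^{-1/2}\big[\phi(z),\,z\phi'(z)\big]\text{ lie in }[\delta,1/\delta].
\end{equation}
For large $n$ this follows from Chebyshev's inequality, because the expected Gram matrix is positive definite and continuous in $q$, and the fourth moments are bounded. For each of the finitely many remaining $n\geq2$, the matrix has rank two on a set of positive measure. The resulting bound is uniform in $q$, since the $N(0,qI_n)$ density is at least $K^{-n}$ times the $N(0,K^{-1}I_n)$ density.

Call $j\leq d-1$ \emph{good} if $q=\sigma_j^2|x_{j-1}|^2$ lies in $[K^{-1},K]$. We claim that there is $c>0$ such that, on the event that $j$ is good,
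\begin{equation}\label{E:success}
\P\big(\max(\gamma_j,\gamma_{j+1})\geq c\mid\mathcal F_{j-1}\big)\geq c .
\end{equation}
We may suppose $\gamma_j<c$. Then $t_{j-1}$ is a non-zero multiple of $\sqrt{1-\gamma_j}\,x_{j-1}+\sqrt{\gamma_j}\,x'$, where $x'\perp x_{j-1}$ and $|x'|=|x_{j-1}|$. Given $\mathcal F_{j-1}$, the vectors $z=W_jx_{j-1}$ and $z'=W_jx'$ are independent $N(0,qI_n)$. We have $x_j=\phi(z)$, and $t_j$ is a non-zero multiple of
\[
y=\sqrt{1-\gamma_j}\,z\phi'(z)+\sqrt{\gamma_j}\,z'\phi'(z).
\]
Let $\Lambda$ be the Lipschitz constant of $\phi$. On the event \eqref{E:good},
\[
\operatorname{dist}(y,\R x_j)\geq\sqrt n\,\big(\delta\sqrt{1-c}-\Lambda\sqrt c/\delta\big),\qquad |y|\leq\sqrt n\,(1+\Lambda)/\delta .
\]
For small enough $c$ this gives $\gamma_{j+1}\geq c$, which proves \eqref{E:success}.

Let $G$ be the number of good $j$, and let $S$ be the number of those for which $\max(\gamma_j,\gamma_{j+1})\geq c$. Successive conditioning in \eqref{E:success} gives $\E[e^{-S+cG/2}]\leq1$. Hence
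\[
\P\big(G\geq d/4,\ S\leq cd/16\big)\leq e^{-cd/16}.
\]
Each $\gamma_j$ is counted at most twice in $S$, so $\beta_Z\geq cS/(2n)$.

By enlarging $C$, we may assume that $B=c^2\beta/32\geq2$, and hence that $d\geq4$. The event in the theorem then implies $G\geq d/4$. Outside an event of probability $e^{-cd/16}$, it therefore implies $\beta_Z\geq B$. By \eqref{E:anti} with $\kappa=2$, its probability is at most
\[
B^{-1/2}\log K+e^{-cd/16}\leq C\beta^{-1/2},
\]
where we used $d\geq\beta$. \hfill$\square$

\section{The Examples in Remark \ref{R:sharp}}\label{S:examples}
\paragraph{One direction can be stabilized.} Take centered Gaussian weights, let $\phi_j$ be the identity for $j<d$, and let $\phi_d$ apply $\log|\cdot|$ coordinatewise. Multiplying the input by $e^\theta$ adds $\theta$ to each output. At $x_0=e_1$, every entry in the first column of $J$ therefore equals $1$.

\paragraph{Theorem \ref{T:quenched} fails for $r=2$.} Take centered Gaussian weights, all widths equal to $2$, $x_0\neq0$, and $\phi_j(z)=|z|^{\alpha-1}z$ with $\alpha>0$. Log-polar coordinates are conformal, so they preserve ratios of singular values. In these coordinates the layer Jacobians are the i.i.d.\ matrices
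\[
\begin{pmatrix}\alpha&\alpha\zeta\\0&\eta\end{pmatrix},\qquad(\zeta,\eta)\overset{d}{=}g'/|g|,
\]
where $g,g'$ are independent standard Gaussian vectors in $\R^2$. Their Lyapunov exponents are $\log\alpha$ and $\E\log|\eta|$. If $\alpha$ is chosen to make these equal, then $s_2/s_1=e^{-o(d)}$ almost surely, while $\beta=d/2$.

\paragraph{Discrete weights can be undone.} Take $n\times n$ matrices of independent signs and $x_0=(1,2,\dots,2^{n-1})$. The vector $Wx_0$ determines $W$. So there is a smooth map $\phi$ that equals $z\mapsto W^{-1}z$ near $Wx_0$ for every invertible sign matrix $W$. With this layer, $x_j=x_0$ for all $j$ and $J=I$ unless some $W_j$ is singular. By \cite{KKS95}, that has probability at most $de^{-cn}$. For $d=n^2$ this tends to $0$, while $\beta=n$.

\end{document}
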